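\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\title{Budgeted Proper Loss Design from Two Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
One probability forecast often has to serve users who act at different thresholds. Sharma determined the best constant with which the regret of a proper loss controls the decision regrets of finitely many threshold densities, and found the loss weight that minimizes this constant under a floor and a mass budget. We give a simpler proof of both results at full strength. Exchanging the true probability with the prediction and adding the two regrets gives the integral of the weight over an interval, times its length. This proves sharpness without the Lebesgue differentiation theorem or any local expansion. A second identity writes the slack in the budget as the integral of a nonnegative function, and gives optimality and uniqueness together. As by-products we obtain a formula for the optimal constant, a tighter bound on its sensitivity, and an obstruction for every threshold law that has no density.
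\end{abstract}

\section{Introduction}
A probability forecast becomes a decision when it is compared with a threshold, and users with different error costs use different thresholds. A guarantee for a training loss is useful to all of them if their decision regrets are at most a fixed multiple of the regret in that loss. How small can the multiple be when the weight of the loss has a prescribed floor and total mass?

Sharma \cite{sharma} answered this question in two theorems. The first shows that the best multiplier for a given weight is the essential supremum of the ratio between the envelope of the threshold densities and the weight. The second shows that the best weight is the larger of the floor and a suitable multiple of the envelope. The original proof of the first expands both regrets to second order at a common Lebesgue point. That of the second examines the continuity, limits, and range of strict monotonicity of a budget function, and then treats the lower bound, its attainment, and uniqueness in turn.

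Two exact identities make most of this work unnecessary. On an interval $(a,b)$, the regret kernels for the two directions of error are $t-a$ and $b-t$. Their sum is constant, so a comparison of regrets is already a comparison of masses, and there is no need to shrink the interval. In the design problem, clearing the denominator in the budget equation gives a function whose slopes lie between two positive constants. Its value at the multiplier of any feasible weight is visibly nonnegative.

The contribution is the resulting proof of Theorems~\ref{thm:sharp} and~\ref{thm:design}. Their statements are Sharma's, with the same numbering, and no result of \cite{sharma} is assumed. Section~\ref{sec:limits} records two further consequences that the proof does not need.

\section{Setting and relation to existing work}
Consider features $X$, a label $Y\in\{0,1\}$ with $\eta(X)=\Pr(Y=1\mid X)$, and a measurable predictor $q$ with values in $[0,1]$. A user with threshold $t\in(0,1)$ acts when $q\geq t$, paying $t$ for a false positive and $1-t$ for a false negative. Relying on $q$ instead of $\eta$ raises the expected cost by $|t-\eta|$ if $\min(\eta,q)<t\leq\max(\eta,q)$, and by zero otherwise. For $g\in L^1(0,1)$, \emph{not necessarily nonnegative}, put
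\begin{equation}\label{eq:D}
 D_g(\eta,q)=\int_{\min(\eta,q)}^{\max(\eta,q)}|t-\eta|\,g(t)\,dt,
 \qquad \mathcal R_g(q)=\E_X D_g(\eta(X),q(X)).
\end{equation}
Both quantities are linear and monotone in $g$. When $g$ is the density of a random threshold, they are the conditional and the overall decision regret.

The data of the problem are bounded measurable probability densities $f_1,\dots,f_K$ on $(0,1)$, with envelope $F=\max_k f_k$. Integrals without limits are over $(0,1)$, and $|S|$ is the Lebesgue measure of $S$.

\paragraph{Proper loss representation.}
The loss with integrable weight $w\geq0$ is
\[
 \ell_w(y,q)=(1-y)\int_0^q t\,w(t)\,dt+y\int_q^1(1-t)\,w(t)\,dt.
\]
Subtraction gives $\ell_w(y,q)-\ell_w(y,\eta)=\int_\eta^q(t-y)w(t)\,dt$, with an oriented integral. Averaging over the two labels yields
\begin{equation}\label{eq:regret}
 \E_{Y\sim\mathrm{Bern}(\eta)}\bigl[\ell_w(Y,q)-\ell_w(Y,\eta)\bigr]=D_w(\eta,q).
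\end{equation}
The loss is \emph{strictly proper} if this is positive whenever $q\neq\eta$.

\paragraph{Prior work and scope of the contribution.}
The weight representation goes back to Shuford, Albert, and Massengill \cite{shuford} and Schervish \cite{schervish}; see also \cite{buja,reid}. Ehm et al.\ \cite{ehm} recover the mixing measure from a one-sided derivative of the score. Painsky and Wornell \cite{painsky} compare smooth proper losses with log loss by differentiating the difference of their regrets. Sharma's proof \cite{sharma} is the only earlier proof of the two theorems known to us. We keep its monotonicity argument for the inequalities in Theorem~\ref{thm:sharp}, and its observation that a feasible weight with multiplier $c$ lies above both the floor and $F/c$.

The devices we bring to the problem are classical. Identity~\eqref{eq:swap} is the familiar formula for a symmetrized Bregman divergence. Its closest use is in the theory of relative smoothness of Bauschke, Bolte, and Teboulle \cite{bbt} and Lu, Freund, and Nesterov \cite[Proposition~1.1]{lfn}, where domination of divergences is equivalent to a comparison of gradient increments and, for twice differentiable generators, of Hessians. Our weights are merely integrable. The function $G$ in Section~\ref{sec:design} is, up to sign, the parametric function that Jagannathan \cite{jagannathan} and Dinkelbach \cite{dinkelbach} attach to a fractional program, here \eqref{eq:formula}. With no floor, the allocation is Shtarkov's normalized maximum likelihood density \cite{shtarkov}. We claim only the simplification that these devices bring and the by-products derived from it.

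\section{The sharp multiplier by symmetrization}
Given a floor $m>0$ and a budget $B>0$, the feasible weights and their coefficients are
\[
 \mathcal W_{m,B}=\Bigl\{w\in L^1(0,1): w\geq m\text{ a.e.},\ \int w=m+B\Bigr\},
 \qquad C(w)=\esssup\frac Fw.
\]
Thus $C(w)$ is finite, and it is the least $c\geq0$ with $F\leq cw$ almost everywhere.

\begin{theorem}[Properness and sharp domination \cite{sharma}]\label{thm:sharp}
Let $w\in\mathcal W_{m,B}$. Then $\ell_w$ is strictly proper, and $D_w(\eta,q)\geq\frac m2(q-\eta)^2$. A constant $c\geq0$ satisfies
\begin{equation}\label{eq:domination}
 \max_k\mathcal R_{f_k}(q)\leq c\,\mathcal R_w(q)
\end{equation}
for all laws of $(X,Y)$ and all measurable predictors $q$ if and only if $c\geq C(w)$.
\end{theorem}

\begin{proof}
Monotonicity gives $D_w\geq D_m=\frac m2(q-\eta)^2$, hence strict properness by \eqref{eq:regret}. It also gives \eqref{eq:domination} when $c\geq C(w)$, since then $f_k\leq cw$ almost everywhere.

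Conversely, assume \eqref{eq:domination}, fix $k$, and put $g=cw-f_k$. Taking $\eta$ and $q$ constant shows that $D_g\geq0$ on $[0,1]^2$. For $0\leq a<b\leq1$, therefore,
\begin{equation}\label{eq:swap}
 0\leq D_g(a,b)+D_g(b,a)=\int_a^b\bigl[(t-a)+(b-t)\bigr]g(t)\,dt=(b-a)\int_a^b g.
\end{equation}
By countable additivity, $g$ has a nonnegative integral over every open set, and then over the intersection of any decreasing sequence of open sets. Every measurable set is such an intersection up to a null set, by outer regularity. Choosing the set $\{g<0\}$ shows that $g\geq0$ almost everywhere. As $k$ was arbitrary, $F\leq cw$ almost everywhere.
\end{proof}

\section{The envelope loss from the budget slack}\label{sec:design}
For $c>0$, write $H(c)=\int(F/c-m)_+$, where $u_+=\max(u,0)$.

\begin{theorem}[Optimal allocation \cite{sharma}]\label{thm:design}
The equation $H(c)=B$ has exactly one solution $c_*>0$. The minimum of $C$ over $\mathcal W_{m,B}$ equals $c_*$. It is attained by the feasible weight
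\[
 \boxed{\quad w_*=\max\{m,F/c_*\}\quad}
\]
and every minimizer equals $w_*$ almost everywhere.
\end{theorem}

\begin{proof}
For $c\geq0$, let
\[
 G(c)=(m+B)c-\int\max\{mc,F\},
\]
so that $G(c)=c\,(B-H(c))$ when $c>0$. The difference quotients of the integrand in $c$ lie in $[0,m]$, so those of $G$ lie in $[B,m+B]$. Since $G(0)=-\int F<0$, the function $G$ increases strictly through a single zero $c_*>0$. Thus $\int w_*=m+H(c_*)=m+B$, so $w_*$ is feasible, and $C(w_*)\leq c_*$ by its definition.

For any feasible $w$, with $c=C(w)$, the mass constraint gives
\begin{equation}\label{eq:slack}
 G(c)=\int\bigl(cw-\max\{mc,F\}\bigr).
\end{equation}
The integrand is nonnegative almost everywhere, because $w\geq m$ and $cw\geq F$. Hence $c\geq c_*$, and equality makes the integrand vanish, that is, $w=w_*$ almost everywhere.
\end{proof}

This completes the proof of the principal result of \cite{sharma}, where $\ell_{w_*}$ is called the \emph{envelope loss}.

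\paragraph{A closed-form value.}
For each measurable $S\subseteq(0,1)$, the equation $G(c_*)=0$ gives
\[
 Bc_*=\int(F-mc_*)_+\geq\int_SF-mc_*|S|,
\]
with equality at $S=\{F>mc_*\}$. Consequently
\begin{equation}\label{eq:formula}
 c_*=\max_S\frac{\int_SF}{B+m|S|},
\end{equation}
and it suffices to try the superlevel sets of $F$. For a histogram, one can sort the bins by decreasing height and take the largest of the running ratios, with no root search. This parallels the known sorting rule for projection onto a simplex \cite{condat}.

In Sharma's example, $m=B=1$ and $F$ equals $4$ on $(3/4,1)$, $2$ on $(0,1/2)$, and $0$ elsewhere. The running ratios are $4/5$, $8/7$, and $1$, so $c_*=8/7$, as found there.

\section{Misspecification and limits}\label{sec:limits}
Formula~\eqref{eq:formula} and identity~\eqref{eq:swap} strengthen two auxiliary results of \cite{sharma}.

\begin{proposition}[Sensitivity of the optimal value]
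Let $F$ and $\widehat F$ be the envelopes of two finite families of bounded densities, and let $c_*$ and $\widehat c$ be their optimal values for the same $m$ and $B$. Then
\[
 |c_*-\widehat c\,|\leq\min\biggl\{\frac{\|F-\widehat F\|_\infty}{m+B},\ \frac{\|F-\widehat F\|_1}{B}\biggr\}.
\]
\end{proposition}

\begin{proof}
Replacing $F$ by $\widehat F$ changes each ratio in \eqref{eq:formula} by at most $(B+m|S|)^{-1}\int_S|F-\widehat F|$. Now use $B+m|S|\geq(m+B)|S|$ for the first bound and $B+m|S|\geq B$ for the second.
\end{proof}

The corresponding bound in \cite[Proposition~3]{sharma} is $\|F-\widehat F\|_\infty/m$.

For an arbitrary threshold law $\mu$ on $(0,1)$, the conditional decision regret $D_\mu(\eta,q)$ is the integral of $|t-\eta|$ against $\mu$ over $\min(\eta,q)<t\leq\max(\eta,q)$.

\begin{proposition}[Linear domination requires a density]
Let $w\geq0$ be integrable. If $D_\mu\leq cD_w$ on $[0,1]^2$ for some finite $c\geq0$, then $\mu$ is absolutely continuous with respect to Lebesgue measure.
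\end{proposition}

\begin{proof}
Adding the inequalities at $(a,b)$ and $(b,a)$, as in \eqref{eq:swap}, gives $\mu((a,b))\leq c\int_a^bw$. Hence $\mu(U)\leq c\int_Uw$ for all open $U$. A Lebesgue null set lies in open sets of arbitrarily small measure, over which the integral of $w$ is arbitrarily small. It is therefore $\mu$-null.
\end{proof}

Proposition~4 of \cite{sharma} excludes an atom near which $w$ is bounded. The statement above needs no local bound, and it also excludes singular continuous parts.

\section{Discussion}
The original argument is not long, so the gain lies mainly in the tools and steps that are no longer needed. Table~\ref{tab:compare} lists them. The deepest tool in that argument, the Lebesgue differentiation theorem, is gone, and nothing in the present proof is differentiated. Beyond basic properties of the integral, we use only outer regularity, which is immediate from the definition of Lebesgue measure, and the intermediate value theorem for a Lipschitz function.

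\begin{table}[htbp]\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.16\linewidth}p{0.45\linewidth}p{0.28\linewidth}}\toprule
Step & Proof in \cite{sharma} & Present proof\\\midrule
Regret formula & Differentiate almost everywhere, then integrate & Subtract\\[3pt]
Sharpness & Common Lebesgue point, second-order expansion, remainder estimate, limit of a ratio & Identity \eqref{eq:swap} and outer regularity\\[3pt]
Normalization & Dominated convergence, behavior at both ends, strict decrease where $H>0$ & One slope bound and $G(0)<0$\\[3pt]
Optimality and uniqueness & Lower bound, evaluation on and off the active set, equal-mass comparison & Identity \eqref{eq:slack}\\\bottomrule
\end{tabular}
\end{table}

The meaning of the optimum is unchanged. It is a worst-case multiplier at a fixed loss scale, and the proof has no bearing on which loss produces the best fitted model.

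\end{document}
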